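\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Jw}{J^{\rm wo}}
\newcommand{\Jb}{J^{\rm bl}}
\newcommand{\Vd}{V_{\rm d}}
\newcommand{\Vc}{V_{\rm c}}
\newcommand{\Vdb}{V_{\rm d}^{\rm bl}}
\newcommand{\Vcb}{V_{\rm c}^{\rm bl}}
\allowdisplaybreaks

\begin{document}

\title{\bf Mean Field Social Control with Volatility Uncertainty and Lipschitz Data: The Sharp Rate $N^{-1/4}$ against an Informed Adversary}
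\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ cooperating agents who interact through a population average. An adversary chooses the volatility of their common noise under a quadratic penalty, and may use every private noise to do so. The agents sample the resulting common shock and may randomize publicly. Dynamics and costs are Lipschitz in the state variables and bounded in the control. They may be nonlinear, random and heterogeneous, and both diffusion terms may be controlled. Without any convexity, we show that access to the private noises is worth at most $CN^{-1/4}$ per agent to the adversary of a decentralized team. For linear dynamics with convex costs, and for nonlinear agents coupled only through a convex cost of the average, decentralized strategies then attain the centralized robust optimum within $CN^{-1/4}$. A scalar linear-convex model with private random coefficients shows that both bounds are sharp. In the same setting, drift uncertainty costs at most $C(\log N/N)^{1/3}$. The proof combines an information bound for noisy samples of the shock with a minimax choice of a public filter.
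\end{abstract}

\section{Introduction}

\subsection{Social optima in large populations}

In a mean field team, many weakly coupled agents minimize the average of their costs. A central planner could use the information of all of them. A decentralized agent knows only its own noise and the signals common to everyone. The basic question is how much is lost by decentralization when the population size $N$ is large.

For linear-quadratic-Gaussian (LQG) models, asymptotically optimal decentralized strategies go back to Huang, Caines and Malham\'e \cite{HCM}; see also \cite{HY}. For nonlinear models without an adversary, the convergence of the planner's value is now understood quantitatively \cite{DDJ,CDJM}. Munoz \cite{Mu} obtained the optimal rate for costs that are Lipschitz in the Wasserstein distance.

\subsection{Volatility uncertainty and the adversary's information}

Robust LQG models with a common uncertain drift are treated in \cite{HH,WHZ}. Huang, Wang and Yong \cite{HWY} introduced the team problem in which an adversary chooses the \emph{volatility} of the common noise under a soft constraint. They assume uniform concavity in the volatility, convexity in the control, and unique solvability of two forward-backward systems. Under these conditions they construct open-loop decentralized controls whose loss per agent is $O(N^{-1/2})$.

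A distinctive feature of \cite{HWY} is that the volatility may depend on all the private noises. We call such an adversary \emph{informed}. An adversary who sees only public randomness is called \emph{blind}. Against a blind adversary, the private noises remain independent given the common signals, which is what mean field arguments use. An informed adversary can destroy this independence. It can observe the fluctuations of the population and encode them in the common shock, to which all agents respond.

The nonlinear robust theory that we know does not address this effect. Lauri\`ere, Neufeld and Park \cite{LNP} prove propagation of chaos under common noise uncertainty in discrete time, with a blind adversary. Delarue and Lavigne \cite{DL} and Liao, Liu, Mou and Sun \cite{LLMS} study robust problems posed directly in the mean field limit. Guan, Afshari and Tsiotras \cite{GAT} obtain finite-population guarantees for two opposing teams with finite state spaces in discrete time, where the agents observe the mean field. The present paper determines the order of the loss that an informed choice of volatility can inflict in continuous time.

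\subsection{Outline of the analysis and comparison}

The exponent comes from a balance of two errors. Describing a martingale path to accuracy $\eps$ takes about $\eps^{-2}$ bits. A public signal carrying that much information about the private noises can shift a population average by $\eps^{-1}N^{-1/2}$. Ignoring the details below scale $\eps$ costs $\eps$. The errors are equal at $\eps=N^{-1/4}$. Turning this into a proof requires an approach that differs from \cite{HWY} in three respects.

\medskip
(i) There is no variational analysis and no consistency system to solve. We start from any strategy that performs well against a blind adversary, and change only the signal that it reads.

\medskip
(ii) Conditional independence is replaced by a mutual information bound. This idea comes from adaptive data analysis \cite{Dw,RZ,XR}. The majority vote used in our lower bound is related to the overfitting attacks of that literature \cite{BH}.

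\medskip
(iii) A noisy, delayed copy of the shock is not itself an admissible shock, so the given strategy has no guarantee on it. A team that knew the adversary's rule could feed in a conditional expectation, which is a martingale. The minimax theorem removes the need to know the rule, as in Hart's proof of calibration \cite{Ha}.

\medskip
All results concern strategies that sample the shock at finitely many dates and may use public randomization. Under the Lipschitz hypothesis (H1) of Section 2, our contributions are as follows.

\medskip
(1) Every decentralized strategy can be combined with a public filter so that its worst cost against an informed adversary exceeds its original worst cost against a blind one by at most $CN^{-1/4}$ (Theorem \ref{main}). No convexity, concavity, smoothness or ellipticity is assumed. The constant does not depend on the state dimension.

\medskip
(2) Under either convexity hypothesis of Section 5, the decentralized and centralized robust values differ by at most $CN^{-1/4}$. Against a blind adversary they differ by at most $CN^{-1/2}$ (Theorem \ref{convex}).

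\medskip
(3) The order $N^{-1/4}$ in (1) and (2) is attained by scalar linear-convex models with private random coefficients (Theorem \ref{lower}).

\medskip
(4) For drift uncertainty, the bounds improve to $C(\log N/N)^{1/3}$ (Proposition \ref{drift}). Within this class, volatility uncertainty is therefore strictly more damaging to decentralization than drift uncertainty.

\medskip
Hypothesis (H1) excludes quadratic costs, so these results do not contain the theorem of \cite{HWY}. Some such restriction is necessary: with quadratic costs and private random coefficients, the loss can be infinite for every $N\ge2$ (Example \ref{quad}).

Section 2 sets up the model. Section 3 proves a mean field approximation for signals that depend on private data. Section 4 constructs the filter, and Section 5 compares with the central planner. Section 6 gives the lower bound. Section 7 treats drift uncertainty and the role of the hypotheses, and Section 8 lists open questions.

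\section{Problem formulation}

We write $|\cdot|$ for Euclidean and Hilbert norms, $|v|_R^2=v^TRv$, and $y^{(N)}=\frac1N\sum_iy_i$. Fix $T>0$ and let $\mu=dt+\delta_T$ on $[0,T]$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\KL$ is relative entropy. A \emph{date} is a rational multiple of $T$ in $[0,T]$.

We work on the product space of the following independent sources. The \emph{public data} are an initial variable $\xi_0$, a scalar Brownian motion $W_0$, and, for every date $s$, a sequence of uniform variables revealed at time $s$. We call the latter \emph{coins}. The \emph{private data} of agent $i$ are $\omega_i=(\xi_i,\zeta_i,W_i)$. Here the type $\xi_i$ and the uniform seed $\zeta_i$ are known at time $0$, and $W_i$ is a scalar Brownian motion. The variables $\xi_0,\dots,\xi_N$ take values in Polish spaces. Let $\mathbb F^0$ be the filtration of the public data, $\mathbb F^i$ that of the public data and $\omega_i$, and $\mathbb F=\{\mathcal F_t\}$ that of all the data.

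The adversary chooses a square integrable progressive process $\theta\in L^2_{\mathbb F}(0,T;\R^k)$, denoted $\sigma_0$ in \cite{HWY}. It generates the \emph{common shock} $M(t)=\int_0^t\theta\,dW_0$. Agent $i$ uses a control $u_i$ with values in a Polish space $U$, and
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&b_i(t,x_i,u_i,z,M)\,dt+\sigma_i(t,x_i,u_i,z,M)\,dW_i+\big[\gamma_i(t,x_i,u_i,z,M)+H\theta\big]dW_0,\\
z(t)={}&\frac1N\sum_{j=1}^N\varphi_j(t,x_j(t),u_j(t),M(t)).
\end{aligned}
\end{equation}
The states $x_i$ and the average $z$ take values in Euclidean spaces, and $H$ is a constant matrix. Given a positive definite matrix $R_0$, the social cost per agent is
\begin{equation}\label{cost}
J(u,\theta)=\frac1N\sum_{i=1}^N\E\int f_i(t,x_i,u_i,z,M)\,d\mu-\E\int_0^T|\theta|_{R_0}^2\,dt .
\end{equation}
Thus $f_i(T,\cdot)$ is the terminal cost. We use the following hypothesis.

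\medskip
\textbf{(H1)} The functions $b_i,\sigma_i,\gamma_i,\varphi_i,f_i$ are $\mathbb F^i$-progressive random fields of $(x,u,z,m)$. Uniformly in all other arguments, they are $\Lambda$-Lipschitz in $(x,z,m)$ and bounded by $\Lambda$ at $(x,z,m)=0$. At $t=T$ they do not depend on $u$. The initial state $x_i(0)$ is $\mathcal F_0^i$-measurable, $\E|x_i(0)|^2\le\Lambda^2$, and $|H|\le\Lambda$. None of these data depend on the coins or the seeds.

\medskip
Throughout, $C$ denotes a constant depending only on $(T,\Lambda,R_0,k)$.

\begin{definition}
A \emph{strategy} $\alpha$ consists of dates $0=s_0<\dots<s_L=T$ and $\mathbb F$-progressive random fields $\alpha_i(t,m_0,\dots,m_L)\in U$. They use finitely many coins, and at time $t$ they use only those $m_l$ with $s_l\le t$. The strategy is \emph{decentralized} if each $\alpha_i$ is $\mathbb F^i$-progressive. For a path $a$, let $\alpha(a)$ be the control obtained by setting $m_l=a(s_l)$. We put $J(\alpha,\theta)=J(\alpha(M),\theta)$.
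\end{definition}

The worst costs against an informed and a blind adversary are
\[
\Jw(\alpha)=\sup_{\theta\in L^2_{\mathbb F}}J(\alpha,\theta),\qquad \Jb(\alpha)=\sup_{\theta\in L^2_{\mathbb F^0}}J(\alpha,\theta).
\]
The problem studied here is
\[
\textbf{(P)}\quad\text{minimize }\Jw(\alpha)\text{ over decentralized strategies }\alpha .
\]
Its value is $\Vd$, and $\Vc$ is the infimum of $\Jw$ over all strategies. The values $\Vdb$ and $\Vcb$ are defined in the same way from $\Jb$. Both $\Vc$ and $\Vdb$ lie in $[\Vcb,\Vd]$.

\begin{remark}
With bounded controls and bounded inhomogeneous terms, the dynamics of \cite{HWY} satisfy (H1). They still do when the state enters the coefficient of $dW_i$, a case left open there. An agent in that model can compute $M$ from its own state, $W_i$ and $W_0$. In our formulation the sampling grid may be arbitrarily fine, and the same convention applies to the planner. Decentralized agents do not observe $z$. The adversary sees each coin when it is revealed, so the team has no secret randomness.
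\end{remark}

Replacing $x_i$ by $x_i-HM$ and $\theta$ by $R_0^{1/2}\theta$ changes only $\Lambda$. In the upper bounds we therefore take $H=0$ and $R_0=I$. The penalty is then the \emph{energy} $e=\E|M(T)|^2$, and $\E\|M\|^2\le(T+1)e$.

System \eqref{state} now makes sense with any progressive process $m$ satisfying $\E\|m\|^2<\infty$ in place of $M$. Let $\mathcal C(u,m)$ be the corresponding first term of \eqref{cost}. Gronwall's inequality gives
\begin{equation}\label{mom}
\frac1N\sum_i\E\sup_t|x_i|^2+\E\|z\|^2+|\mathcal C(u,m)|^2\le C(1+\E\|m\|^2).
\end{equation}
Hence there are constants $C_0$ and $e_0$, with the same dependence as $C$, such that every strategy satisfies
\begin{equation}\label{apriori}
-C_0\le\Jb(\alpha)\le\Jw(\alpha)\le C_0,\qquad J(\alpha,\theta)\le-C_0\ \text{ whenever }e\ge e_0 .
\end{equation}

\section{Mean field approximation under an informative signal}

Hypothesis (H1) is in force in Sections 3--5.

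\subsection{A stability estimate}

\begin{lemma}\label{stab}
Let $u$ be a progressive control, and let $m,m',z_1,\dots,z_N$ be progressive processes in $L^2(\mu\otimes\PP)$. Let $\bar x_i$ solve the $i$th equation of \eqref{state} with $(z_i,m')$ in place of $(z,M)$. Put
\[
\bar z=\frac1N\sum_j\varphi_j(t,\bar x_j,u_j,m'),\qquad d=\Big(\frac1N\sum_i|z_i-\bar z|^2\Big)^{1/2}.
\]
Then
\[
\Big|\mathcal C(u,m)-\frac1N\sum_i\E\int f_i(t,\bar x_i,u_i,z_i,m')\,d\mu\Big|\le C\,\E\big(\|m-m'\|+\|d\|\big).
\]
\end{lemma}

\begin{proof}
Let $(x,z)$ be the solution with input $m$. Set $\Delta=(\frac1N\sum_i|x_i-\bar x_i|^2)^{1/2}$, $\Delta^*_t=\sup_{s\le t}\Delta_s$ and $\varrho=|m-m'|+d$. We have $|z-\bar z|\le C(\Delta+|m-m'|)$. So the differences of the coefficients, and of the cost rates, have root mean square over $i$ at most $C(\Delta+\varrho)$. The Burkholder--Davis--Gundy inequality with exponent one has a dimension-free constant, and yields
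\[
\E\Delta_t^*\le C\,\E\Big(\Delta^*_t\int_0^t\Delta_s\,ds\Big)^{1/2}+C\,\E\|\varrho\|
\le\tfrac12\E\Delta_t^*+C\int_0^t\E\Delta_s^*\,ds+C\,\E\|\varrho\| .
\]
By Gronwall's inequality, $\E\Delta_T^*\le C\E\|\varrho\|$, and the claim follows.
\end{proof}

\subsection{An information bound}

Fix a decentralized strategy $\alpha$ and an integer $K$. By adding dates, we may assume that its grid contains all $t_j=jT/K$ and the dates of its coins. Let $\omega_0$ consist of $\xi_0$, $W_0$ and the coins that $\alpha$ uses before time $T$. Let $\{\mathcal G_t\}$ be the filtration of $\omega_0$, and write $\omega=(\omega_0,\dots,\omega_N)$.

For a deterministic bounded Borel path $a$, let $x_i^a$ solve the $i$th equation of \eqref{state} with control $\alpha_i(a)$ and with $(z^a,a)$ in place of $(z,M)$, where
\[
z^a(t)=\frac1N\sum_j\E\big[\varphi_j(t,x_j^a,\alpha_j(a),a)\mid\mathcal G_t\big].
\]
The usual contraction argument gives a unique solution. Conditioning on $\mathcal G_t$ here is the same as conditioning on all of $\omega_0$. The variable
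\[
X_i^a=\Big(\varphi_i(\cdot,x_i^a,\alpha_i(a),a),\ \int f_i(t,x_i^a,\alpha_i(a),z^a,a)\,d\mu\Big)
\]
takes values in the Hilbert space $L^2(\mu)\times\R$ and is a function of $(\omega_0,\omega_i)$. Define the \emph{mean field cost} $\Phi(a,\omega_0)$ by
\[
\frac1N\sum_i\E[X_i^a\mid\omega_0]=\big(z^a,\Phi(a,\omega_0)\big).
\]

A \emph{signal} is a random path $A$ with finitely many possible values, all bounded and Borel, whose restriction to $[0,s_{l+1})$ is $\mathcal F_{s_l}$-measurable for each $l<L$. Let $\tilde\PP$ be the law under which $(A,\omega_0)$ and $(\omega_1,\dots,\omega_N)$ keep their distributions but are independent. The mutual information between them is
\[
I(A)=\KL\big(\mathrm{Law}(A,\omega)\,\big|\,\tilde\PP\big).
\]

\begin{lemma}\label{info}
For every signal $A$ and every progressive $m\in L^2(\mu\otimes\PP)$,
\begin{align}
\E|\Phi(A,\omega_0)|&\le C(1+\E\|A\|^2)^{1/2},\label{phib}\\
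\big|\mathcal C(\alpha(A),m)-\E\Phi(A,\omega_0)\big|&\le C\,\E\|m-A\|+C\Big(\frac{1+I(A)}N\Big)^{1/2}(1+\E\|A\|^2)^{1/2}.\label{lln}
\end{align}
\end{lemma}

\begin{proof}
On $[0,s_{l+1})$, the processes $x^a,z^a,\alpha(a)$ depend only on the restriction of $a$ to that interval. By locality of stochastic integrals, $x^A$ is therefore adapted and solves the equations with $A$ in place of $a$. This also holds under $\tilde\PP$, since $W_0,\dots,W_N$ remain Brownian motions there when $A$ is revealed on the same schedule.

Under $\tilde\PP$, $z^A$ is the conditional mean of $\frac1N\sum_j\varphi_j$ given $(A,\omega_0)$. Jensen's and Gronwall's inequalities then give
\begin{equation}\label{mom2}
\E\|z^A\|^2+\frac1N\sum_i\E|X_i^A|^2\le C(1+\E\|A\|^2)
\end{equation}
under $\tilde\PP$. This implies \eqref{phib}. The pair $(z^A,A)$ has the same law under $\PP$, so another application of Gronwall's inequality gives \eqref{mom2} under $\PP$.

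Adjoin to both laws an independent copy $(\omega_1',\dots,\omega_N')$ of the private data. This does not change their relative entropy. Put
\[
D_i=X_i^A(\omega_0,\omega_i)-X_i^A(\omega_0,\omega_i'),\qquad S=\sum_iD_i,\qquad V=\sum_i|D_i|^2 .
\]
Under $\tilde\PP$, the $D_i$ are independent and symmetric given $(A,\omega_0)$. For fixed vectors $d_i$ in a Hilbert space and independent uniform signs, Pinelis' inequality \cite[Theorem 3.5]{Pi} bounds the probability of $|\sum\pm d_i|>t(\sum|d_i|^2)^{1/2}$ by $2e^{-t^2/2}$. With $0/0=0$, it follows that
\[
\tilde\E\exp\big(|S|^2/4V\big)\le1+\int_0^\infty te^{-t^2/4}\,dt=3 .
\]
The entropy inequality $\E F\le I(A)+\log\tilde\E e^F$ gives $\E(|S|^2/V)\le4(I(A)+\log3)$. By \eqref{mom2} under both laws, $\E V\le CN(1+\E\|A\|^2)$. Integrating out the copy and applying the Cauchy--Schwarz inequality, we get
\[
\E\Big|\frac1N\sum_iX_i^A-\big(z^A,\Phi(A,\omega_0)\big)\Big|\le\frac{\E|S|}N\le C\Big(\frac{1+I(A)}N\Big)^{1/2}(1+\E\|A\|^2)^{1/2}.
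\]
Apply Lemma \ref{stab} with $m'=A$ and $z_i=z^A$. The first component of the last estimate bounds $\E\|d\|$, and the second compares the costs. This proves \eqref{lln}.
\end{proof}

\section{Design of robust decentralized strategies}

In this section
\[
K=\lceil\sqrt N\rceil,\qquad\eps=K^{-1/2},\qquad\text{so that}\quad N^{-1/2}\le\eps\le N^{-1/4},\quad K/N\le4\eps^2 .
\]
We identify a sequence $a=(a_0,\dots,a_L)$, $a_0=0$, with the step path equal to $a_l$ on $[s_l,s_{l+1})$ and to $a_L$ at $T$. Let $\eta_l$ be the coins of $\alpha$ dated $s_l$, and let $w_l$ be the increment path of $W_0$ over $[s_{l-1},s_l]$. Thus $\omega_0=(\xi_0,\eta_0,w_1,\dots,\eta_{L-1},w_L)$.

\subsection{Martingale scenarios}

A \emph{martingale scenario} is a joint law of $\omega_0$ and a finitely valued sequence $a$ with the following properties. In the list
\[
\xi_0,\ \eta_0,\ w_1,\ a_1,\ \eta_1,\ w_2,\ a_2,\ \dots,\ w_L,\ a_L,
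\]
each $\eta_l$ and each $w_l$ is independent of its predecessors. Moreover, $a_l-a_{l-1}$ has mean zero given the predecessors of $w_l$.

A scenario may use randomness beyond $\omega_0$. The next lemma shows that a blind adversary can imitate it. The extra randomness is extracted from short pieces of $W_0$, in the spirit of the density theorem of \cite{BL}.

\begin{lemma}\label{scen}
Every martingale scenario satisfies $\E|\Phi(a,\omega_0)|\le C(1+\E|a_L|^2)^{1/2}$ and
\begin{equation}\label{sc}
\E\big[\Phi(a,\omega_0)-|a_L|^2\big]\le\Jb(\alpha)+C\eps(1+\E|a_L|^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $p_l(a_l\mid a_{<l},\omega_0)$ be the conditional law of $a_l$ given its predecessors. Its mean, averaged over $w_l$, is $a_{l-1}$ for almost every earlier history. On the exceptional histories, replace $p_l$ by the point mass at $a_{l-1}$. For $0<\delta<\min_l(s_l-s_{l-1})$ and fixed $a_{\le l}$, put $p_l^\delta=\E[p_l\mid\mathcal G_{s_l-\delta}]$. This preserves the mean condition. Since $p_l$ does not involve $\eta_l$, martingale convergence gives $p_l^\delta\to p_l$ in $L^1$ as $\delta\downarrow0$.

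Let $F$ be the standard normal distribution function. For $\chi\in[0,1)^L$, define
\[
\Upsilon_l=\chi_l+F\big(\delta^{-1/2}(W_0(s_l)-W_0(s_l-\delta))\big)\pmod 1 .
\]
Recursively draw $a_l^\chi$ from $p^\delta_l(\cdot\mid a^\chi_{<l},\omega_0)$, using $\Upsilon_l$ as the random number.

For fixed $\chi$, $\Upsilon_l$ is uniform and independent of $\mathcal G_{s_l-\delta}$. Hence $\E[a_l^\chi\mid\mathcal G_{s_{l-1}}]=a^\chi_{l-1}$. Also, $a_l^\chi$ is measurable with respect to $\mathcal G_{s_{l-1}}\vee\sigma(w_l)$. Martingale representation on each interval gives a blind $\theta$ with $M(s_l)=a_l^\chi$ for all $l$. Then $\alpha(M)=\alpha(a^\chi)$ and $\E\|M-a^\chi\|^2\le(T/K)\E|a_L^\chi|^2$. Furthermore, $a^\chi$ is a signal with $I(a^\chi)=0$. Lemma \ref{info} gives both assertions for $a^\chi$.

Now average over a uniform $\chi$ independent of $\omega_0$, using Jensen's inequality for the first assertion. The vector $\Upsilon$ becomes uniform and independent of $\omega_0$. So the conditional law of $a^\chi$ given $\omega_0$ is $\prod_lp_l^\delta$. These functions are bounded and converge in $L^1$ to $\prod_lp_l$. There are finitely many paths $a$, and each $\Phi(a,\cdot)$ is integrable. Letting $\delta\downarrow0$ completes the proof.
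\end{proof}

\subsection{The public filter: a four step construction}

Let $\mathcal A$ be the finite set of points of $(\eps/L)\mathbb Z^k$ with norm at most $L(2/\eps+\sqrt k)$. Write $m_l=M(s_l)$, and define public observations by $y_0=0$ and
\begin{equation}\label{obs}
y_l=\begin{cases}m_l+\eps G_l,& s_l\in\{t_1,\dots,t_K\},\\ y_{l-1},&\text{otherwise.}\end{cases}
\end{equation}
The $G_l$ are independent standard Gaussian vectors. A \emph{filter} $\pi$ is a sequence of Borel kernels. The kernel $\pi_l$ draws $a_l\in\mathcal A$ given $(\xi_0,\eta_{<l},w_{\le l},y_{\le l},a_{<l})$. Both $G_l$ and this draw are made with fresh coins dated $s_l$. These coins are independent of $m_l$, because $M$ is continuous.

The output $a$ is a signal, and the control $\alpha(a)$ defines a decentralized strategy $\alpha^\pi$. It reads the shock only at the $K$ dates $t_j$.

\begin{theorem}\label{main}
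Assume \emph{(H1)}. For every decentralized strategy $\alpha$ there is a filter $\pi$ such that
\[
\Jw(\alpha^\pi)\le\Jb(\alpha)+CN^{-1/4}.
\]
In particular, $0\le\Vd-\Vdb\le CN^{-1/4}$, where $C$ depends only on $(T,\Lambda,R_0,k)$.
\end{theorem}

\begin{proof}
By \eqref{apriori}, we may assume that $\eps$ is smaller than any prescribed positive constant depending on $(T,\Lambda,R_0,k)$.

\medskip
\emph{Step 1.} (Information carried by the output.) Fix $\pi$ and an informed $\theta$ with energy $e$. Let $\bQ$ be the law of $(\omega,y,a)$ obtained by replacing $m_l$ with $y_{l-1}$ in \eqref{obs}. Under $\bQ$, the pair $(a,\omega_0)$ is independent of the private data. Mutual information is the least relative entropy with respect to a product law. Hence $I(a)\le\KL(\mathrm{Law}(\omega,y,a)\mid\bQ)$.

Apply the chain rule, revealing first the initial variables and then, for each $l$, the coins $\eta_{l-1}$, all Brownian increments over $[s_{l-1},s_l]$, $y_l$ and $a_l$. Only the conditional laws of the $K$ new observations differ. The true conditional law is a mixture of the laws $\mathcal N(M(t_j),\eps^2I)$. By convexity of relative entropy and the martingale property,
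\begin{equation}\label{leak}
I(a)\le\sum_{j=1}^K\frac{\E|M(t_j)-y(t_{j-1})|^2}{2\eps^2}\le\frac{e+Kk\eps^2}{2\eps^2}=\frac{K(e+k)}2 .
\end{equation}
Also $\E\|M-m\|^2\le T\eps^2e$. Lemma \ref{info} therefore gives a constant $C_1$ such that
\begin{equation}\label{red}
J(\alpha^\pi,\theta)\le\E g,\qquad
g=\Phi(a,\omega_0)+C_1\|m-a\|+C_1\eps\big(1+|m_L|^2+\|a\|^2\big)-|m_L|^2 .
\end{equation}
The private data do not appear in $g$.

\medskip
\emph{Step 2.} (An auxiliary game.) Consider the following game with payoff $g$. After $\xi_0$ is drawn, stage $l=1,\dots,L$ has four moves:
\begin{itemize}
\item the coins $\eta_{l-1}$ are drawn;
\item the adversary draws $(w_l,m_l)$ from a kernel $\kappa_l$ of the whole past, under which $w_l$ has Wiener law and $m_l$ has mean $m_{l-1}$;
\item $y_l$ is generated by \eqref{obs};
\item the filter draws $a_l$.
\end{itemize}
Denote the resulting law by $P^{\pi,\kappa}$. Write $P^{a,\kappa}$ when the filter outputs a fixed $a\in\mathcal A^L$. Taking conditional laws shows that any pair $(\pi,\theta)$ from Step 1 induces $P^{\pi,\kappa}$ for some $\kappa$. Let $\mathcal K$ be the set of $\kappa$ with $\E^{a,\kappa}|m_L|^2<\infty$ for every $a\in\mathcal A^L$.

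As in the sequence form of an extensive game \cite{vS}, represent a filter by $r(a\mid\omega_0,y)=\prod_l\pi_l$. Then
\begin{equation}\label{seq}
P^{\pi,\kappa}(d\omega_0,dm,dy,\{a\})=r(a\mid\omega_0,y)\,P^{a,\kappa}(d\omega_0,dm,dy).
\end{equation}
Let $\bQ_0$ be the law of $(\omega_0,y)$ under $\bQ$; it depends on neither player. Let $\mathcal R$ be the set of nonnegative families $(r(a\mid\cdot))_a$ in $L^\infty(\bQ_0)$ with sum one such that, for each $l$, the sum over $a_{l+1},\dots,a_L$ depends only on $a_{\le l}$ and $(\xi_0,\eta_{<l},w_{\le l},y_{\le l})$. The set $\mathcal R$ is convex and weak$^*$ compact. Every filter gives an element of $\mathcal R$. Conversely, ratios of successive partial sums recover a filter from any element.

The $(\omega_0,y)$-marginal of $P^{a,\kappa}$ is absolutely continuous with respect to $\bQ_0$. Indeed, the conditional laws of the $\eta_l$ and $w_l$ agree, and each new observation has a conditional density. For $\kappa\in\mathcal K$, $g$ is integrable under each $P^{a,\kappa}$. By \eqref{seq}, $\E^{\pi,\kappa}g$ is thus an affine, weak$^*$ continuous function of $r$.

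We use the minimax theorem in the following form \cite{Fan}. If a function on the product of a compact convex set and a convex set is affine in each variable and continuous in the first, then its min--sup equals its sup--min. Hence
\begin{equation}\label{mm}
\min_{\pi}\sup_{\kappa\in\mathcal K}\E^{\pi,\kappa}g=\sup_\nu\min_\pi\E^{\pi,\nu}g ,
\end{equation}
where $\nu$ ranges over finite mixtures of elements of $\mathcal K$.

\medskip
\emph{Step 3.} (Response to a known adversary.) Fix $\nu$. Let
\[
\mathcal H_l=\sigma(\xi_0,\eta_{<l},w_{\le l},y_{\le l},a_{<l}),\qquad\mathcal H_l^+=\mathcal H_l\vee\sigma(a_l,\eta_l).
\]
We construct $\pi$ recursively. The kernels $\pi_1,\dots,\pi_{l-1}$ determine the law of the play up to $y_l$. So, starting from $\hat m_0=0$, we may define
\[
\hat m_l=\E[m_l\mid\mathcal H_l],\qquad\Delta_l=\hat m_l-\hat m_{l-1},\qquad
\Delta_l'=\Delta_l1_{\{|\Delta_l|\le1/\eps\}}-\E\big[\Delta_l1_{\{|\Delta_l|\le1/\eps\}}\mid\mathcal H_{l-1}^+\big].
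\]
Obtain $a_l-a_{l-1}$ by rounding each coordinate of $\Delta'_l$ at random to a neighboring multiple of $\eps/L$, preserving its mean. Then $a_l\in\mathcal A$, and $(\omega_0,a)$ is a martingale scenario.

Put $e=\E|m_L|^2$, which is finite by \eqref{seq}. Given $\mathcal H_l$, the pair $(a_l,\eta_l)$ is independent of $m_l$. Thus $\hat m_l=\E[m_l\mid\mathcal H_l^+]$, and $\hat m$ is an $\mathcal H^+$-martingale with $\sum_l\E|\Delta_l|^2\le e$. It follows that $\E|\Delta_l'|^2\le\E|\Delta_l|^2$ and $\E|\Delta_l-\Delta_l'|\le2\eps\E|\Delta_l|^2$. Therefore
\[
\E|a_L|^2\le e+k\eps^2,\qquad\E\max_l|a_l-\hat m_l|\le2\eps e+\sqrt k\,\eps .
\]
Since $y_l$ is $\mathcal H_l$-measurable,
\[
\E\|m-\hat m\|^2\le\E\|m-y\|^2\le T\eps^2e+(T+1)k\eps^2 .
\]
These estimates give $\E g\le\E\Phi(a,\omega_0)-e+C\eps(1+e)$. For small $\eps$, the two assertions of Lemma \ref{scen} then yield
\[
\E g\le C(1+\sqrt e)-e/2,\qquad\E g\le\Jb(\alpha)+C\eps(1+e).
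\]
If $e$ exceeds a suitable constant, the first bound is below $-C_0\le\Jb(\alpha)$. Otherwise we use the second. In both cases $\E g\le\Jb(\alpha)+C\eps$, with $C$ independent of $\nu$.

\medskip
\emph{Step 4.} (Conclusion.) By Step 3 and \eqref{mm}, some $r^*\in\mathcal R$ has payoff at most $\Jb(\alpha)+C\eps$ against every $\kappa\in\mathcal K$. Since $C_1\eps\le1/2$, the payoff of each constant filter is bounded above uniformly in $\kappa\in\mathcal K$. So, for small $\lambda>0$, the filter $\pi$ given by
\[
r=(1-\lambda)r^*+\lambda|\mathcal A|^{-L}
\]
has payoff at most $\Jb(\alpha)+(C+1)\eps$ on $\mathcal K$.

Let $\theta$ be any informed volatility, and let $\kappa$ be induced by $(\pi,\theta)$. The energy of $\theta$ is finite and $r$ is bounded below, so \eqref{seq} shows that $\kappa\in\mathcal K$. The theorem now follows from \eqref{red}.
\end{proof}

\section{Asymptotic robust social optimality}

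To compare with the central planner we assume one of two structures. Neither requires convexity or concavity in $M$, and both are preserved by the reduction to $H=0$.

\medskip
\textbf{(H2)} $U$ is a compact convex subset of a Euclidean space. The functions $b_i,\sigma_i,\gamma_i,\varphi_i$ are affine in $(x,u,z)$, and $f_i$ is convex in $(x,u,z)$.

\medskip
\textbf{(H2$'$)} The functions $b_i,\sigma_i,\gamma_i$ do not depend on $z$. Moreover $f_i=c_i(t,x,u,m)+\ell(t,z,m)$, where $\ell$ is $\mathbb F^0$-progressive and convex in $z$.

\medskip
Under (H2$'$) the individual dynamics, individual costs and control set may be nonconvex.

\begin{theorem}\label{convex}
Assume \emph{(H1)} and either \emph{(H2)} or \emph{(H2$'$)}. Then
\[
0\le\Vdb-\Vcb\le CN^{-1/2},\qquad0\le\Vd-\Vc\le\Vd-\Vcb\le CN^{-1/4}.
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first and Theorem \ref{main}. For the first, fix any strategy $\beta$. By \eqref{apriori}, it suffices to find a decentralized $\alpha$ such that
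\begin{equation}\label{goal}
J(\alpha,\theta)\le J(\beta,\theta)+CN^{-1/2}(1+e)^{1/2}
\end{equation}
for every blind $\theta$ with energy $e$. Let $\E_0$ denote integration over all private data, and $\E_i$ integration over $(\omega_j)_{j\ne i}$. Neither operation affects a blind shock $M$.

\emph{Case (H2).} Set $\alpha_i=\E_i\beta_i$, with the samples of the shock held fixed. Let $(x,u,z)$ be generated by $(\beta,\theta)$. By linearity, $\bar x_i=\E_ix_i$ solves the $i$th state equation with control $\E_iu_i=\alpha_i(M)$ and with $z_i=\E_iz$ in place of $z$. Jensen's inequality gives
\[
\E\int f_i(t,\bar x_i,\alpha_i(M),z_i,M)\,d\mu\le\E\int f_i(t,x_i,u_i,z,M)\,d\mu .
\]
The operators $\E_i-\E_0$ are orthogonal projections in $L^2(\mu\otimes\PP)$ with mutually orthogonal ranges. With $\bar z$ as in Lemma \ref{stab}, we have $\bar z-\E_0z=\frac1N\sum_j(\E_j-\E_0)\varphi_j(t,x_j,u_j,M)$. By \eqref{mom},
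\[
\sum_i\E\|z_i-\E_0z\|^2\le\E\|z\|^2\le C(1+e),\qquad\E\|\bar z-\E_0z\|^2\le C(1+e)/N .
\]
Thus $\E\|d\|^2\le C(1+e)/N$, and Lemma \ref{stab} gives \eqref{goal}.

\emph{Case (H2$'$).} Agent $i$ uses $\zeta_i$ to simulate independent copies of $(\omega_j)_{j\ne i}$ and of its own seed. It applies $\beta_i$ to these copies, together with the true public data, $\xi_i$ and $W_i$. This defines $\alpha_i$. The joint law of the public data and $(\xi_i,W_i,u_i,x_i)$ is the same under $\alpha$ and $\beta$. Hence the expected individual costs agree, and so do the processes $\E_0z$.

Under $\beta$, Jensen's inequality bounds the expected $\ell$-cost below by $\E\int\ell(t,\E_0z,M)\,d\mu$. Under $\alpha$, the agents are independent given the public data, so $\E\|z-\E_0z\|^2\le C(1+e)/N$. Since $\ell$ is Lipschitz in $z$, \eqref{goal} follows.
\end{proof}

\section{Sharpness of the rate}

\begin{theorem}\label{lower}
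There are absolute constants $\Lambda$, $c>0$ and $N_0$ with the following properties. Consider models satisfying \emph{(H1)} and \emph{(H2)} with $T=3$, $k=1$, $R_0=1$, scalar states and exchangeable agents.

\emph{(i)} For every $N\ge N_0$, some such model has
\[
\Vd-\Vc\ge cN^{-1/4}\qquad\text{and}\qquad\Vd-\Vdb\ge cN^{-1/4}.
\]

\emph{(ii)} For every positive sequence $\lambda_N\to0$, some such model, not depending on $N$, has $\Vd-\Vc\ge\lambda_NN^{-1/4}$ for infinitely many $N$.
\end{theorem}

\subsection{The model}

Keep $K=\lceil\sqrt N\rceil$ and $\eps=K^{-1/2}$. Put
\[
B=10^6,\qquad\delta=1/\lceil4/\eps\rceil\in[\eps/5,\eps/4],\qquad\psi(m)=\eps\cos(\pi m/\delta).
\]
The function $\psi$ is $5\pi$-Lipschitz. Let $I_j=[(2j-1)/K,2j/K)$ for $j=1,\dots,K$. Their union $I\subset[0,2)$ has length one. The type $\xi_i=(\xi_{i1},\dots,\xi_{iK})$ consists of independent uniform signs. Write $\xi_i(t)=\xi_{ij}$ on $I_j$, and $\xi_i(t)=0$ off $I$.

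The control is $u_i=(v_i,h_i)\in[-1,1]\times[-2B,2B]$, the average is $z=(v^{(N)},h^{(N)})$, and
\[
dx_i=\xi_i(t)v_i\,dt,\quad x_i(0)=0,\qquad
f_i=\begin{cases}|\psi(M)|-\psi(M)v_i+|v_i-v^{(N)}|,&t\in I,\\ |\eps h_i-x_i|+|h^{(N)}|,&2\le t<3,\\ \min(M^2,1),&t=3,\\0,&\text{otherwise.}\end{cases}
\]
Hypotheses (H1) and (H2) hold with an absolute $\Lambda$.

On $I$, the agents are asked to follow together $K$ signs read from the shock. This leaves in each state a sum of order $\eps$. On $[2,3)$, they are asked to magnify this sum while keeping the population average at zero. The adversary will choose the signs so that the sums are biased, in a direction that no single agent can detect.

\subsection{Proof of Theorem \ref{lower}}

Constants in $O(\cdot)$ are absolute, and $N$ is large.

\medskip
\emph{Step 1.} (The planner.) The planner samples $M$ on a grid of mesh $\varsigma$. It sets every $v_i$ equal to the sign of $\psi$ at the last sample. For a shock of energy $e$, the cost on $I$ is at most $10\pi\sqrt{\varsigma e}$. The terminal cost minus the penalty is at most $\min(0,1-e)$. For small $\varsigma$, these two contributions sum to at most $10\pi\sqrt\varsigma$, whatever $e$ is.

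We have $X_i:=x_i(2)/\eps=\eps\sum_j\xi_{ij}c_j$, with $c_j\in[-1,1]$ common to all agents. Let $\Sigma=\frac1N\sum_i\xi_i\xi_i^T$. The expected squared Frobenius norm of $\Sigma-\mathrm{Id}$ is $K(K-1)/N\le4$. Therefore, for every $\theta$,
\[
\E\frac1N\sum_iX_i^2\le\E|\Sigma|_{\rm op}\le3,\qquad\eps\,\E|X^{(N)}|\le\eps^2\sum_j\E\Big|\frac1N\sum_i\xi_{ij}\Big|\le N^{-1/2}.
\]
Let $\hat X_i$ be the projection of $X_i$ onto $[-B,B]$. On $[2,3)$, use $h_i=\hat X_i-\hat X^{(N)}$. Then $h^{(N)}=0$. Since $|X_i-\hat X_i|\le X_i^2/(4B)$, the cost on $[2,3)$ is at most $3\eps/(2B)+N^{-1/2}$. Letting $\varsigma\to0$ gives
\begin{equation}\label{vc}
\Vc\le2\eps/B .
\end{equation}

\emph{Step 2.} (The adversary.) For a sign $\tau$ and tie-breaking signs $\chi_j$, define
\[
S_j=\tau\,\mathrm{sign}\Big(\sum_i\xi_{ij}+\tfrac12\chi_j\Big),\qquad S(t)=S_j\ \text{ on }I_j .
\]
The shock moves only in the gaps $[(2j-2)/K,(2j-1)/K]$. Suppose that at the start of the $j$th gap $|M|<1$ and $\psi(M)\ne\eps S_j$. Then the increment of $M$ over the gap is $\delta$ times the sign of the increment of $W_0$. Otherwise $M$ stays constant. By martingale representation, this defines an informed $\theta$ for each $(\tau,\chi)$.

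Outside the gaps, $M$ lies in $\delta\mathbb Z\cap[-1,1]$, and each move reverses the sign of $\psi(M)$. The expected terminal cost equals the penalty. Also $\PP(|M(3)|=1)\le\E M(3)^2\le K\delta^2\le1/16$. Off this event, $\psi(M)=\eps S(t)$ on $I$.

Let $\E_\tau$ denote expectation with independent uniform $\chi_j$. Suppose that a decentralized strategy has $\Jw\le3\eps/B$. Then the running costs, which are nonnegative, have total expectation at most $3\eps/B$ under both $\E_+$ and $\E_-$. The path $M$ is a function of $(S,W_0)$. So each $u_i$ is a function of $S$, the public data and $\omega_i$, and this function does not depend on $(\tau,\chi)$.

Let $\bQ$ now be the law under which $S$ is uniform and independent of all public and private data. Put $\rho=\frac1N\E|\sum_i\xi_{i1}|$. The second and fourth moments give $(3N)^{-1/2}\le\rho\le N^{-1/2}$. For $i\ne l$, the conditional mean of $S_j$ given $(\xi_{ij},\xi_{lj})$ is an odd function of two signs. It is therefore linear, and equals $\tau\rho(\xi_{ij}+\xi_{lj})$. Hence the joint law of $S$, the public data and $(\omega_i,\omega_l)$ has $\bQ$-density
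\begin{equation}\label{dens}
\prod_{j=1}^K\big(1+\tau\rho S_j(\xi_{ij}+\xi_{lj})\big).
\end{equation}
Its squared $L^2(\bQ)$-distance from $1$ is $(1+2\rho^2)^K-1=O(\eps^2)$.

\medskip
\emph{Step 3.} (A low cost forces the agents to respond.) Let $(i,l)$ be a uniformly random pair of distinct agents, included in all expectations below. Define
\[
\bar h=\int_2^3h_i\,dt,\qquad Y=\frac1\eps\int_I\xi_i(t)v_l\,dt,\qquad Z=\eps\sum_jS_j\xi_{ij},\qquad D=\bar h-Y .
\]
Under $\bQ$, given the pair, $\xi_i$ is independent of $(S,v_l)$. Thus
\[
\E_\bQ Y^2\le1,\qquad\E_\bQ Z^8\le105,\qquad\E_\bQ[YZ]=\E_\bQ\int_IS(t)v_l\,dt .
\]
In particular $\E_\bQ D^2\le9B^2$. The cost bound gives $\E_+\int_I(1-Sv_l)\,dt\le3/B+1/8$. Moreover,
\[
\eps|D|\le\int_2^3|\eps h_i-x_i|\,dt+\int_I\big(|v_i-v^{(N)}|+|v_l-v^{(N)}|\big)dt ,
\]
so $\E_+|D|\le6/B$. By \eqref{dens} and the Cauchy--Schwarz inequality,
\[
\E_\bQ[YZ]\ge\frac78-\frac3B-O(\eps),\qquad\E_\bQ|D|\le\frac6B+O(\eps).
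\]
Splitting according to whether $|Z|\le\sqrt B$, we obtain
\[
\E_\bQ|DZ|\le\sqrt B\,\E_\bQ|D|+3B\,(105/B^3)^{1/2}\le37B^{-1/2}+O(\eps).
\]
Consequently $\E_\bQ[\bar hZ]\ge1/2$ for large $N$.

\medskip
\emph{Step 4.} (The response biases the average.) Integrating $\xi_l$ out of \eqref{dens} gives
\[
\prod_j(1+\tau\rho S_j\xi_{ij})=1+\tau\rho\sqrt K\,Z+\mathcal E_\tau,\qquad\E_\bQ\mathcal E_\tau^2=(1+\rho^2)^K-1-K\rho^2=O(\eps^4).
\]
Since $K^2\ge N$, we have $\rho\sqrt K\ge\eps/\sqrt3$. Therefore
\[
\E_+\bar h-\E_-\bar h=2\rho\sqrt K\,\E_\bQ[\bar hZ]+O(\eps^2)\ge\eps/\sqrt3-O(\eps^2).
\]
But $|\E_\tau\bar h|\le\E_\tau\int_2^3|h^{(N)}|\,dt\le3\eps/B$ for both signs $\tau$. This is a contradiction for large $N$.

Thus $\Vd\ge3\eps/B$, and \eqref{vc} gives $\Vd-\Vc\ge\eps/B\ge N^{-1/4}/(2B)$. By Theorem \ref{convex}, $\Vdb\le\Vc+CN^{-1/2}$. This proves (i) with $c=1/(4B)$.

For (ii), choose increasing $N_n\ge N_0$ with $\lambda_{N_n}\le c2^{-n}$. Let each type be an infinite sequence of independent signs, and let $\xi_0=n\ge1$ with probability $2^{-n}$. On $\{\xi_0=n\}$, use the data above with $K=\lceil\sqrt{N_n}\rceil$. The team and the adversary both see $\xi_0$, and \eqref{apriori} is uniform in $n$. Truncation to finitely many $n$ then shows that $\Vd$ and $\Vc$ are the $2^{-n}$-weighted sums of the component values. Every component has a nonnegative gap. At $N=N_n$, the total gap is therefore at least $c2^{-n}N^{-1/4}$. \hfill$\Box$

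\begin{remark}
Steps 2--4 use only that $u_i$ is a function of $S$, the public data and $\omega_i$. The lower bound on $\Vd$ thus remains valid if each agent observes its own state and the shock continuously.
\end{remark}

\section{Drift uncertainty and the role of the hypotheses}

\begin{proposition}\label{drift}
Replace $\theta\,dW_0$ by $\theta\,dt$ in \eqref{state} and in the definition of $M$, keeping the penalty in \eqref{cost}. Under \emph{(H1)}, for $N\ge2$,
\[
0\le\Vd-\Vdb\le C(\log N/N)^{1/3}.
\]
If \emph{(H2)} or \emph{(H2$'$)} also holds, the same bound applies to $\Vd-\Vc$.
\end{proposition}

\begin{proof}
Now $e=\E\int_0^T|\theta|^2dt$. We still have $\E\|M\|^2\le Ce$, so \eqref{apriori}, Section 3 and the proof of \eqref{goal} are unchanged. It suffices to prove the first bound.

Fix a decentralized $\alpha$ and $K\ge2$. Let $\bar\theta_j=(K/T)(M(t_j)-M(t_{j-1}))$. If $|\bar\theta_j|\le K$, obtain $\hat\theta_j$ by rounding each coordinate toward zero to a multiple of $1/K$. Otherwise put $\hat\theta_j=0$. Let $A$ be the continuous path that vanishes on $[0,t_1]$ and has slope $\hat\theta_j$ on $[t_j,t_{j+1}]$ for $1\le j<K$.

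This signal has at most $(2K^2+1)^{kK}$ values, so $I(A)\le CK\log K$. Let $e'=\E\int_{t_{K-1}}^T|\theta|^2dt$. Then
\[
\E\int_0^T|\dot A|^2dt\le e-e',\qquad\E\|M-A\|\le C(1+e)/K+(Te'/K)^{1/2}.
\]
Indeed, rounding and truncation change the path by at most $(T\sqrt k+\int|\theta|^2dt)/K$. The delay contributes at most $(2T/K)(\int|\theta|^2dt)^{1/2}$ in $L^2(dt)$, and $|M(T)-M(t_{K-1})|$ at time $T$.

Apply Lemma \ref{info}, and use Young's inequality to absorb the term $(Te'/K)^{1/2}$ into $e'$. The decentralized strategy $\alpha(A)$ has cost at most
\[
\E\Big[\Phi(A,\omega_0)-\int_0^T|\dot A|^2dt\Big]+C(1+e)\Big(\frac1K+\sqrt{\frac{K\log K}N}\Big).
\]
The law of $(\omega_0,A)$ can be generated by drawing each $\hat\theta_j$ from its conditional law given $\mathcal G_{t_j}$ and $\hat\theta_{<j}$, using uniform variables independent of $\omega_0$. Once these variables are fixed, $\dot A$ is a blind drift. Lemma \ref{info} with $I=0$, followed by averaging, bounds the first expectation by $\Jb(\alpha)+C(1+e)N^{-1/2}$. By \eqref{apriori}, only $e\le e_0$ matters. Taking $K$ of order $(N/\log N)^{1/3}$ completes the proof.
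\end{proof}

Two examples show why the growth and convexity hypotheses are present.

\begin{example}[Quadratic growth]\label{quad}
Let $T=1$, $k=1$, $R_0=1/50$ and $U=\R$. Let the $\xi_i$ be uniform signs, and take $dx_i=\xi_i\theta\,dW_0$ with $x_i(0)=0$. The running cost is $|u_i-x^{(N)}|^2$, and there is no terminal cost. Equivalently, $\varphi_i=\xi_iM$ and $f_i=|u_i-z|^2$ for $t<1$.

The planner can use $\xi^{(N)}$ times the last sample of $M$, on a grid of mesh $1/50$. This gives $\Vc=0$. The control $u=0$ gives $\Vdb=0$ for $N\ge50$. Yet $\Vd=+\infty$ for every $N\ge2$.

To see this, draw a uniform sign $\tau$, and then independent signs $q_1,\dots,q_N$ with mean $\tau/2$. Let $\theta=\lambda1_{\{\xi=q\}}$. On $\{\xi=q\}$ we have $M=\lambda W_0$, and agent $i$ knows only $q_i$ about $q$. Moreover
\[
\mathrm{Var}(q^{(N)}\mid q_i)\ge\Big(\frac{N-1}{2N}\Big)^2\mathrm{Var}(\tau\mid q_i)\ge\frac3{64}.
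\]
Averaged over $q$, the cost of any decentralized strategy is at least $2^{-N}\lambda^2(3/128-1/50)$. This tends to infinity with $\lambda$.
\end{example}

\begin{example}[No convexity]
Let $N\ge2$, and let $\xi_i$ be uniform on $\{1,\dots,2N\}$. Let $U$ be the family of $N$-element subsets of this set. Take orthonormal vectors $(\mathbf e_u)_{u\in U}$, and put $\varphi_i=\mathbf e_u$ and $f_i=1_{\{\xi_i\notin u\}}+|\mathbf e_u-z|$ for $t<T$. All other data vanish.

The planner picks one set containing every type, so $\Vc=0$. For a decentralized strategy and $\theta=0$, $u_l$ is independent of $\xi_i$ when $l\ne i$. Hence
\[
\tfrac12=\PP(\xi_i\notin u_l)\le\PP(\xi_i\notin u_i)+2^{-1/2}\,\E\big(|\mathbf e_{u_i}-z|+|\mathbf e_{u_l}-z|\big).
\]
Averaging over pairs gives $\Vd\ge T/(2\sqrt2)$. Thus (H1) alone, which suffices for Theorem \ref{main}, gives no vanishing bound on $\Vd-\Vc$ that is uniform in the dimension of $z$.
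\end{example}

\section{Concluding remarks}

For mean field teams with Lipschitz data and softly constrained common volatility, an adversary's access to private noises causes a loss of worst-case order $N^{-1/4}$. In the linear-convex class, this is also the worst-case price of decentralization.

Several questions remain. The filter comes from a minimax theorem, and we give no efficient way to compute it. The lower bound uses private random coefficients, so a better rate may hold for deterministic coefficients in a fixed dimension. We have not determined the optimal rate for drift uncertainty. Hard bounds on the volatility also need a further idea, because the conditional expectation used in Step 3 of Theorem \ref{main} need not respect them.

\end{document}
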